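\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\begin{document}
\title{What a Diffusion Net Reconstructs:\\ Osculating Spaces and the Limits of Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion net encodes a point by its diffusion map and decodes it by regression. It was proposed as a denoiser and an outlier detector, on the premise that the embedding forgets the noise. We determine which part of the noise it actually removes, for data on a manifold with small Gaussian noise of the same order as the kernel bandwidth $\sigma$. The answer depends on the Lipschitz constant $\Lambda$ allowed to the decoder. For $1\ll\Lambda\ll\sigma^{-2}$ the optimal net projects onto the manifold. For a nondegenerate manifold and enough diffusion coordinates, each further factor $\sigma^{-2}$ makes it reproduce the noise, and miss the outliers, in one more osculating space. We compute the limiting filter exactly, including at the transitions. For a closed curve with its two-dimensional embedding, the best unrestricted decoder projects onto the osculating plane, which doubles the denoising error. At the first transition, the bandwidth $2^{3/4}$ times the noise level is optimal on every manifold.
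\end{abstract}

\section{Introduction}
Measurements seldom lie exactly on a manifold. More often they fill a thin layer around one, and manifold learning is expected to separate the position along the manifold from the displacement across it. Spectral embeddings such as diffusion maps~\cite{CL} appear to do this very well: a noisy closed curve is embedded as a nearly perfect circle.

Mishne, Shaham, Cloninger and Cohen~\cite{DN} built an autoencoder on this observation. Their \emph{diffusion net} consists of an encoder that imitates the diffusion map and a decoder fitted by least squares to the noisy data. They argue that noisy copies of a point receive the same code, so that the decoder has no choice but to return a clean point. They also use the reconstruction error to flag outliers.

The embedded circle is, however, a thin annulus. Its width is hard to see in a plot, but the decoder is rewarded for reproducing the noise, and it will use whatever the width records. This raises the question of what is recorded there, and what a well-trained diffusion net returns as a result.

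In this paper we answer the question in the limit of small bandwidth. The diffusion map stores the noise in layers. The component in the span of the second derivatives of the manifold is stored at relative scale $\sigma^2$, the next component, given by the third derivatives, at scale $\sigma^4$, and so on. A decoder with Lipschitz constant $\Lambda$ recovers the layers whose scale exceeds $1/\Lambda$. The net therefore acts on the noise as a linear filter, which we express through the higher fundamental forms of the manifold and of its Laplacian eigenmap. This gives the exact limiting denoising error and the limiting law of the outlier score. It also shows that complete removal of the normal noise is due to the regularization of the decoder as much as to the embedding.

Section~\ref{sec:back} reviews the background and Section~\ref{sec:net} sets up the problem. The results are stated in Section~\ref{sec:main} and applied to examples in Section~\ref{sec:ex}. Section~\ref{sec:end} discusses their limitations. The proofs are in the appendices.

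\section{Background and Related Work}\label{sec:back}
\subsection{Diffusion Maps}
Let $k(x,x')=\exp(-|x-x'|^2/\sigma^2)$ and $\eps=\sigma^2/2$, and write $kf=\int k(\cdot,x')f(x')\,dx'$. For data with density $p$, the Laplace--Beltrami normalization of~\cite{CL}, which is the one used in~\cite{DN}, is
\begin{equation}\label{eq:P}
D=kp,\qquad w=p/D,\qquad Z=kw,\qquad Pf=k(wf)/Z.
\end{equation}
The operator $P$ is self-adjoint in $L^2(\omega)$, where $\omega$ is the probability density proportional to $wZ$. In our setting it is compact and positive, with eigenvalues $1=\lambda_0>\lambda_1\ge\cdots$ and orthonormal eigenfunctions $\psi_0=1,\psi_1,\dots$. The diffusion map with $K$ coordinates is
\[
\Psi=(\lambda_1\psi_1,\dots,\lambda_K\psi_K).
\]
It is defined on all of $\R^n$ by $\lambda_i\psi_i=P\psi_i$. If $p$ is replaced by the empirical measure of a sample, the same formulas give the random walk matrix of~\cite{DN} and the Nystr\"om extension $\widehat\Psi$ of its diffusion map.

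\subsection{Noise in Manifold Learning}
Coifman and Lafon~\cite{CL} observed that diffusion maps tolerate perturbations smaller than the bandwidth. Quantitative spectral stability for noisy point clouds is studied in~\cite{GSY} and recently in~\cite{AA}, and high-dimensional noise is treated in~\cite{EW}. For samples on the manifold, Bae and Polonik~\cite{BP} obtain first-order spectral expansions. These works measure how close the computed spectral data are to those of the manifold. Our question concerns the information carried by the difference. It requires an expansion of the eigenfunctions to all orders, in the normal directions, with noise as large as the bandwidth. We know of no earlier such expansion. A related hierarchy of scales is known for local PCA, whose singular vectors recover the Frenet frame of a curve~\cite{AV}.

\subsection{Autoencoders}
The construction closest to ours, after~\cite{DN}, is the Nystr\"om projection of~\cite{Ma}, which sends new points to the manifold through extended eigenfunctions. Denoising guarantees for autoencoders with a learned encoder appear in~\cite{LHLL,YLL}, and~\cite{CS} designs an objective whose minimizer is the projection onto the manifold. Outlier detection by reconstruction error is known to fail for topological reasons~\cite{Ba} and through extrapolation far from the data~\cite{BH}. The failure found here occurs next to the data, in explicit directions, and for every near-minimizer of the loss.

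\subsection{Osculating Spaces}
Let $\M$ be a $d$-dimensional submanifold with inclusion $\iota:\M\to\R^n$. Its $j$-th osculating space at $y$ is
\[
O^j_y=\operatorname{span}\{\partial^\alpha\iota(y):1\le|\alpha|\le j\},
\]
computed in any chart. Thus $O^1_y$ is the tangent space, and for a curve $O^2_y$ is the osculating plane. The dimension is at most $n_j=\binom{d+j}{j}-1$. If equality holds, $\iota$ is \emph{$j$-free} at $y$. The same definitions apply to any smooth map from $\M$ to a Euclidean space.

\section{Diffusion Net on Noisy Data}\label{sec:net}
\subsection{Problem Setup}
Let $\M\subset\R^n$ be smooth, compact, connected and without boundary, with $1\le d<n$. The data are
\[
X=Y+s\xi,
\]
where $Y$ has a law $\mu$ with smooth positive density on $\M$, and $\xi$ is an independent standard Gaussian vector. The diffusion map is computed from the density $p$ of $X$. We let $\eps\to0$ with $b=s^2/\eps>0$ fixed, and set
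\begin{equation}\label{eq:a}
c=b(1+b),\qquad \rho=\frac{c}{1+c},\qquad a_i=(1-\rho)^2\sum_{l\ge1}l^i\rho^{l-1}.
\end{equation}
In particular $a_2=1+2b+2b^2$.

Let $0=\nu_0<\nu_1\le\cdots$ be the eigenvalues of $-\Delta$ on $\M$, with eigenfunctions $\phi_i$ orthonormal for the normalized volume. We assume that $\nu_K<\nu_{K+1}$ and that $\Phi=(\phi_1,\dots,\phi_K)$ is an embedding. Its osculating spaces are denoted by $\widetilde O^j_y$.

The decoder of~\cite{DN} minimizes a squared loss with a penalty on its weights. We model the penalty by a bound on the Lipschitz constant. Fix a closed ball $\mathcal B$ containing $\M$ in its interior. Let $\G_\Lambda$ consist of the $\Lambda$-Lipschitz maps $\R^K\to\mathcal B$, and let $\G_\infty$ consist of all Borel maps $\R^K\to\mathcal B$. Put
\[
\Loss(g)=\E|g(\Psi(X))-X|^2 .
\]
A family of decoders $g\in\G_\Lambda$, indexed by $\eps$, is \emph{trained} if $\Loss(g)\le\inf_{\G_\Lambda}\Loss+o(s^2)$. The diffusion net is $r=g\circ\Psi$. For finite $\Lambda$, our conclusions persist if $\Psi$ is replaced by any encoder within $o(s/\Lambda)$ of it in $L^2(p)$.

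\subsection{Our Approach}
The guiding picture is as follows. The random walk started at a point $x$ off the manifold returns to it, and its distance shrinks by the factor $\rho$ at each step. While returning, it spreads along the manifold a little differently from a walk started on the manifold. The code $\Psi(x)$ records this difference through its cumulants. We show that the $i$-th cumulant has size $\eps^{i-1}$, and that the information it adds is the component of $x$ in $O^i\ominus O^{i-1}$. In coordinates given by the cumulants, decoding becomes a Lipschitz regression of a Gaussian vector on a linear image of itself, which can be solved exactly.

\section{Characterizing the Reconstruction}\label{sec:main}
Fix $j\ge1$, and let $\Pi_y$ and $\widetilde\Pi_y$ be the orthogonal projections onto $O^j_y$ and $\widetilde O^j_y$. In a chart that is orthonormal at $y$, define $J_y:\R^n\to\R^K$ by
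\begin{equation}\label{eq:J}
J_ye=a_{j+1}\sum_{|\alpha|=j+1}\frac1{\alpha!}\,
\big\langle e,(I-\Pi_y)\partial^\alpha\iota(y)\big\rangle\,(I-\widetilde\Pi_y)\partial^\alpha\Phi(y).
\end{equation}
This is a contraction of the fundamental forms of order $j+1$ of $\iota$ and $\Phi$, so it does not depend on the chart. We write $|J|=(J^TJ)^{1/2}$, and $\min\{I,\cdot\}$ is applied to eigenvalues.

\begin{theorem}\label{thm:main}
Suppose that $\iota$ and $\Phi$ are $j$-free at almost every point, and that $\Lambda\eps^{j-1}\to\infty$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\Lambda\eps^j\to\ell\in[0,\infty)$. In this case put $W_y=\Pi_y+\min\{I,\ell|J_y|\}$.
\item[(ii)] $K=n_j$, with $\Lambda=\infty$ allowed. In this case put $W_y=\Pi_y$.
\end{enumerate}
Then $s^{-2}\inf_{\G_\Lambda}\Loss\to\E\tr\big[(I-W_Y)^2\big]$, and every trained diffusion net satisfies
\begin{equation}\label{eq:main}
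\E\,\big|r(Y+s\xi)-(Y+sW_Y\xi)\big|^2=o(s^2).
\end{equation}
\end{theorem}

For $j=1$ the freeness assumption holds automatically. For any $j$, the map $\Phi$ is $j$-free when $K$ is large, since eigenfunctions span a dense subspace of $C^\infty(\M)$. An analytic $\iota$ is $j$-free almost everywhere as soon as it is $j$-free at one point.

Taking $\ell=0$ shows that the filter is the projection onto $O^j$ throughout the range $\eps^{1-j}\ll\Lambda\ll\eps^{-j}$. If $\Phi$ is $(j+1)$-free, then $|J_y|$ has range $O_y^{j+1}\ominus O_y^j$. The filter then moves continuously to the projection onto $O^{j+1}$ as $\ell$ grows.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:main}, the denoising error satisfies
\[
s^{-2}\,\E|r(X)-Y|^2\to\E\tr W_Y^2\ \ge\ n_j .
\]
If $h:\M\to\R^n$ is measurable and $X'=X+s\,h(Y)$, then in probability
\[
s^{-1}|X'-r(X')|\to|(I-W_Y)(\xi+h(Y))| .
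\]
In particular, if $h(y)\in O^j_y$ for all $y$, the outlier $X'$ has the same limiting score as a regular point, however large $h$ is.
\end{corollary}
\begin{proof}
Both statements follow from~\eqref{eq:main}. For the second, the law of $(Y,\xi+h(Y))$ is absolutely continuous with respect to that of $(Y,\xi)$, and neither law depends on $\eps$.
\end{proof}

The phenomenon is already present with polynomially many samples.

\begin{theorem}\label{thm:sample}
Assume the conditions of Theorem~\ref{thm:main}, and $\Lambda\le\eps^{-A}$ for some $A$. There is $A'$ with the following property. Compute $\widehat\Psi$ from $m\ge\eps^{-A'}$ independent copies $x_i$ of $X$, and let $\widehat g$ minimize $\frac1m\sum_i|g(\widehat\Psi(x_i))-x_i|^2$ over $\G_\Lambda$, up to $o(s^2)$. Then $r=\widehat g\circ\widehat\Psi$ satisfies~\eqref{eq:main} for a new point, in probability over the sample.
\end{theorem}

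\section{Examples}\label{sec:ex}
\subsection{Closed Curves}
Let $\iota(t)$ be a closed curve parametrized by arc length, with curvature $\kappa\ne0$ almost everywhere, and let $K=2$. This includes the main example $(\cos\theta,\sin2\theta,\sin3\theta)$ of~\cite{DN}. Here $\Phi$ traces a circle of radius $\sqrt2$, and $\Phi''=-\nu_1\Phi$. We apply case (i) with $j=1$ and case (ii) with $j=2$. Whenever $\Lambda\to\infty$, the net keeps the tangential noise, removes the noise orthogonal to the osculating plane, and multiplies the noise along the principal normal by
\[
\min\{1,\ \Lambda\eps\,a_2\nu_1\kappa/\sqrt2\}.
\]
For a curve in $\R^3$ the input error is $3s^2$. A moderately regularized decoder reduces it to $s^2$. The unrestricted optimal decoder reduces it only to $2s^2$, and does not detect displacements along the principal normal. With $K=4$, torsion nonzero almost everywhere and $\Lambda\eps^2\to\infty$, the case $j=3$ shows that the optimal loss is $o(s^2)$. The net then removes no noise at all.

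\subsection{Choice of Bandwidth}
Let $\M$ be arbitrary, and suppose that $\Lambda s^2$ has a finite positive limit. Then $j=1$, and the filter depends on the bandwidth only through
\[
\eps a_2=\frac{\sigma^2}2+2s^2+\frac{4s^4}{\sigma^2}.
\]
The limiting denoising error is nondecreasing in this quantity. It is therefore minimized by
\[
\sigma=2^{3/4}s\approx1.68\,s,
\]
whatever the manifold, the density and the number of coordinates. The minimum value of $\eps a_2$ is $(2+2\sqrt2)s^2$, so no fixed ratio $\sigma/s$ eliminates the effect.

\section{Conclusions and Future Work}\label{sec:end}
We have identified the map computed by an optimally trained diffusion net near a noisy manifold. The embedding attenuates the noise by a different power of the bandwidth in each osculating layer, and the decoder undoes as much of this attenuation as its Lipschitz constant permits.

The results are asymptotic, with the ambient dimension fixed, and we have not optimized the exponent $A'$. They concern near-minimizers over a Lipschitz class. They do not say which Lipschitz constant a given network reaches under weight decay and gradient descent, and it would be interesting to know whether training passes through the osculating spaces one at a time. Manifolds that fail to be $2$-free on an open set are covered only up to the first transition.

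\appendix
\section{Proof of Theorem~\ref{thm:main}}
We use two classical tools. Kirszbraun's theorem extends a Lipschitz map from a subset of one Euclidean space into another without increasing its constant. Laplace's method (see~\cite[Section 7.7]{Ho}) concerns a smooth phase $\Theta$ on $\R^q$ whose minimum over a neighborhood of the support of $a\in C_c^\infty$ is attained at a single nondegenerate point $x_*$. It gives
\[
\eps^{-q/2}e^{\Theta(x_*)/\eps}\int e^{-\Theta/\eps}a\ \sim\ \sum_{i\ge0}\eps^i(L_ia)(x_*).
\]
Here $L_i$ is a differential operator of order at most $2i$, and $L_0$ is a constant times $(\det\nabla^2\Theta(x_*))^{-1/2}$. The expansion can be differentiated in any parameters on which $\Theta$ and $a$ depend smoothly.

Let $\pi(x)$ be a measurable choice of nearest point of $\M$, and put
\[
v=x-\pi(x),\qquad V=|v|^2/2,\qquad Tx=\pi(x)+\rho v.
\]
Let $\T$ be a fixed, sufficiently thin, closed tube around $\M$, and let $\T_R=\{|v|\le R\sqrt\eps\}$. We write $f\approx f'$ if $f/f'$ and $f'/f$ are both at most $C(1+|v|/\sqrt\eps)^C$ on $\R^n$.

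\subsection{Encoder}
\begin{claim}\label{cl:size}
We have
\[
p\approx\eps^{\frac{d-n}2}e^{-\frac V{b\eps}},\qquad
D\approx\eps^{\frac d2}e^{-\frac V{(1+b)\eps}},\qquad
w\approx\eps^{-\frac n2}e^{-\frac V{c\eps}},\qquad
Z\approx e^{-\frac V{(1+c)\eps}},
\]
and $p\le C\omega$. The density of $\pi_*(\omega|_{\T_R})$ with respect to normalized volume converges uniformly to a constant, which tends to $1$ as $R\to\infty$. For bounded smooth $f$, we have $Pf\sim\sum\eps^iP_if$ in $C^\infty(\T)$, where $P_if(x)$ involves derivatives of $f$ of order at most $2i$ at $Tx$. Moreover
\begin{equation}\label{eq:P01}
P_0f=f\circ T,\qquad P_1(f\circ\pi)|_\M=\tfrac12\Delta f .
\end{equation}
\end{claim}
\begin{proof}
Let $\Gamma_a(x)=\int e^{-|x-y|^2/2a\eps}d\mu(y)$. Up to constant factors, $p=\eps^{-n/2}\Gamma_b$ and $D=\Gamma_{1+b}$. Near $\T$, Laplace's method writes $\Gamma_a$ as $\eps^{d/2}e^{-V/a\eps}$ times an amplitude with a smooth expansion. The leading amplitude is positive, and on $\M$ it is a constant multiple of the density of $\mu$. On all of $\R^n$,
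\[
C^{-1}\eps^{d/2}(1+|v|)^{-d/2}\le e^{V/a\eps}\Gamma_a\le1,
\]
because $y\mapsto|x-y|^2$ has Hessian $O(1+|v|)$ on $\M$. This gives the estimates for $p$, $D$ and $w$. It also shows that the leading amplitude of $w$ is constant on $\M$.

The integral $k(wf)(x)$ has phase $\Theta(x,x')=|x-x'|^2/2+V(x')/c$. The identity
\[
\frac{|x-x'|^2}2+\frac{|x'-y|^2}{2c}=\frac{|x-y|^2}{2(1+c)}+\frac{|x'-\rho x-(1-\rho)y|^2}{2\rho}
\]
shows that its minimum is $V(x)/(1+c)$, attained at $Tx$. For $x\in\T$ this minimizer is unique. For $x\in\M$ the Hessian is $I$ on the tangent space and $I/\rho$ on the normal space, so it is nondegenerate on a thin tube. Laplace's method now gives the expansions of $Z$ and $Pf$ on $\T$, and the leading amplitude of $Z$ is constant on $\M$.

Outside $\T$, we bound $Z$ from below by integrating over the ball of radius $\sqrt\eps$ about $Tx$. We bound it from above by using the minimum of $\Theta$ where $|x'-x|\le2|v|$, and the decay of $k$ elsewhere. The statements about $\omega$ follow, since $1/b>1/c+1/(1+c)$.

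Finally, let $x\in\M$. Describe $x'$ by geodesic normal coordinates $t$ of $\pi(x')$ and by orthonormal coordinates $v'$ of its normal component. The cubic part of $\Theta$ is quadratic in $t$. The linear parts of the Jacobian and of the leading amplitude of $w$ involve only $v'$. Hence, after one step of the walk, $t$ has mean $o(\eps)$ and covariance $\eps I+o(\eps)$. This gives~\eqref{eq:P01}.
\end{proof}

We next construct a formal operator that extends eigenfunctions from $\M$ to $\T$, in the spirit of the adiabatic reduction of constrained Hamiltonians~\cite{WT}. To control its cumulants we use a property familiar from formal oscillatory integrals~\cite{Ka}.

Let $\mathfrak S$ be the set of formal power series in $\theta$ and $\eps$ that are divisible by $\theta$ and have smooth coefficients, on $\M$ or on $\T$ as appropriate. For a formal operator $L=\sum_{i\ge0}\eps^iL_i$ with $L1=1$, put
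\[
L^\sharp S=\eps\log L(e^{S/\eps}),\qquad S\in\mathfrak S.
\]
This is a power series in $\theta$ whose coefficients are Laurent series in $\eps$. Call $L$ \emph{tame} if $L^\sharp\mathfrak S\subset\mathfrak S$, that is, if no negative powers of $\eps$ occur.

Products of tame operators are tame. If $L$ is tame and $L_0=I$, then $L^{-1}$ is tame. Indeed, write $S=\sum\theta^iS_i$. The coefficient of $\theta^i$ in $L^\sharp S$ is $LS_i$ plus a power series in $\eps$ determined by $S_1,\dots,S_{i-1}$, so $L^\sharp$ is a bijection of $\mathfrak S$.

The operator $P=\sum\eps^iP_i$ is tame, and at $\eps=0$
\begin{equation}\label{eq:crit}
P^\sharp S(x)=\operatorname*{crit}_{x'}\Big[S(x')-\Theta(x,x')+\frac{V(x)}{1+c}\Big],
\end{equation}
with critical point $x'=Tx+O(\theta)$. To see this, note that each coefficient of $P^\sharp S$ involves finitely many coefficients of $S$. We may thus take $S$ polynomial in $(\theta,\eps)$ with compactly supported coefficients. Now apply Laplace's method for small real $\theta$ and differentiate at $\theta=0$.

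\begin{claim}\label{cl:U}
There is a tame operator $U$ from functions on $\M$ to functions on $\T$ such that
\[
(Uf)|_\M=f,\qquad PU=UQ,\qquad Q=I+\tfrac\eps2\Delta+O(\eps^2).
\]
Over a chart $t$ of $\M$ there are formal power series $C_\alpha(x)$ in $\eps$, for $|\alpha|\ge1$, such that
\begin{equation}\label{eq:cum}
Uf(x)=\Big[\exp\Big(\sum_{|\alpha|\ge2}\eps^{|\alpha|-1}C_\alpha(x)\,\partial_t^\alpha\Big)f\Big](\tau(x)),\qquad \tau=(C_\alpha)_{|\alpha|=1}.
\end{equation}
Here $\tau=t\circ\pi+O(\eps)$, and $C_\alpha|_\M=0$ for $|\alpha|\ge2$.
\end{claim}
\begin{proof}
Let $\mathsf Ef=f\circ\pi$, and let $\mathsf R$ be restriction to $\M$. Define
\[
U^{(N)}=P^N\mathsf E\,(\mathsf RP^N\mathsf E)^{-1},\qquad Q^{(N)}=\mathsf RPU^{(N)}.
\]
Then $U^{(N)}$ is tame, $U^{(N)}_0=\mathsf E$, $\mathsf RU^{(N)}=I$ and $PU^{(N)}=U^{(N+1)}Q^{(N)}$. Since $\pi\circ T=\pi$,
\[
U_i^{(N)}f=\sum_{|\alpha|\le2i}u^{(N)}_{i\alpha}\,(\partial^\alpha f)\circ\pi ,
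\]
and the coefficients vanish on $\M$ when $i\ge1$. In particular $\mathsf RP_0U_i^{(N)}=0$, so $Q_i^{(N)}$ depends only on the $U_l^{(N)}$ with $l<i$. Comparing coefficients of $\eps^i$ gives
\[
u^{(N+1)}_{i\alpha}=u^{(N)}_{i\alpha}\circ T+h^{(N)}_{i\alpha},\qquad u^{(0)}_{i\alpha}=0.
\]
The function $h^{(N)}_{i\alpha}$ vanishes on $\M$, and depends continuously in $C^\infty$ on the coefficients of $U_l^{(N)}$ and $U_l^{(N+1)}$ with $l<i$. For $h$ vanishing on $\M$, tubular coordinates show that $\|h\circ T^l\|_{C^q}\le C_q\rho^l\|h\|_{C^{q+1}}$. By induction on $i$, the sums $u^{(N)}_{i\alpha}=\sum_{l<N}h_{i\alpha}^{(N-1-l)}\circ T^l$ converge in $C^\infty$.

The limit $U$ is tame and satisfies $PU=UQ$ with $Q=\mathsf RPU$. By~\eqref{eq:P01}, $Q_1=\Delta/2$. For $\zeta\in\R^d$, define $C_\alpha$ by
\[
U^\sharp(\theta\,\zeta\cdot t)=\sum_\alpha\theta^{|\alpha|}\zeta^\alpha C_\alpha .
\]
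Tameness says that $C_\alpha$ contains no negative powers of $\eps$. Setting $\theta=\eps$ gives~\eqref{eq:cum} for $f=e^{\zeta\cdot t}$. At each order both sides are differential operators evaluated at $\pi(x)$, so~\eqref{eq:cum} holds for all $f$. The last assertions follow from $U_0=\mathsf E$ and $\mathsf RU=I$.
\end{proof}

The osculating spaces enter through the following computation.

\begin{claim}\label{cl:der}
Let $i\ge2$ and $e\perp O^{i-1}_y$. Let $\zeta_*$ be the coordinate vector of the Riemannian gradient of $\zeta\cdot t$ at $y$. At $\eps=0$ we have $\partial_eC_\alpha(y)=0$ for $|\alpha|<i$, and
\[
\sum_{|\alpha|=i}\zeta^\alpha\,\partial_eC_\alpha(y)=a_i\sum_{|\alpha|=i}\frac{\zeta_*^\alpha}{\alpha!}\langle e,\partial^\alpha\iota(y)\rangle .
\]
\end{claim}
\begin{proof}
Since $\nabla V=v$, the critical point in~\eqref{eq:crit} and the gradient of the critical value satisfy
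\begin{align}
x'&=\rho x+(1-\rho)\pi(x')+\rho\nabla S(x'),\label{eq:step}\\
\nabla P^\sharp S(x)&=x'-Tx=(1-\rho)\big(\pi(x')-\pi(x)\big)+\rho\nabla S(x').\label{eq:grad}
\end{align}
Assume $t(y)=0$ and put $f=\zeta\cdot t$. Write $(U^{(N)})^\sharp(\theta f)=(P^\sharp)^N(\widetilde S\circ\pi)$, and set $\eps=0$ from now on. Then $\widetilde S=\theta f+O(\theta^2)$, and each $S^l=(P^\sharp)^{N-l}(\widetilde S\circ\pi)$ equals $\theta f\circ\pi+O(\theta^2)$.

Let $x_0=y$, let $x_{l+1}$ be the critical point for $S^{l+1}$ at $x=x_l$, and let $y_l=\pi(x_l)$. These are formal series in $\theta$. Linearizing~\eqref{eq:step} gives $x_l=y+l\theta\nabla f(y)+O(\theta^2)$, so $t(y_l)=l\theta\zeta_*+O(\theta^2)$. Iterating~\eqref{eq:grad} expresses the gradient through chords of $\M$:
\[
\nabla S^0(y)=(1-\rho)\sum_{l<N}\rho^l(y_{l+1}-y_l)+\rho^N\nabla(\widetilde S\circ\pi)(x_N).
\]
The last gradient is tangent to $\M$ at $y_N$, with coordinate vector $\theta\zeta_*+O(\theta^2)$. By assumption, $\langle e,\iota(t)-y\rangle=H(t)+O(|t|^{i+1})$, where $H(t)=\sum_{|\alpha|=i}t^\alpha\langle e,\partial^\alpha\iota(y)\rangle/\alpha!$. Therefore
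\[
\partial_eS^0(y)=\theta^iH(\zeta_*)\Big[(1-\rho)\sum_{l<N}\rho^l\big((l+1)^i-l^i\big)+i\rho^NN^{i-1}\Big]+O(\theta^{i+1}).
\]
The bracket tends to $a_i$ as $N\to\infty$.
\end{proof}

We now connect the formal series with the true eigenfunctions. The compactness step follows the pattern of variational proofs of spectral convergence~\cite{GS}.

\begin{claim}\label{cl:eig}
For every $i$, $\lambda_i=1-\eps\nu_i/2+o(\eps)$.
\end{claim}
\begin{proof}
Norms and inner products of functions on $\R^n$ are those of $L^2(\omega)$. Let $\mathcal E(f)=\langle f,(I-P)f\rangle$. The operator $P$ is unitarily equivalent to the operator on $L^2(dx)$ with kernel
\[
\sqrt{w/Z}(x)\,k(x,x')\sqrt{w/Z}(x').
\]
By Claim~\ref{cl:size}, $w/Z\le C\eps^{-n/2}e^{-\gamma V/\eps}$ for some $\gamma>0$, and $k$ has norm $C\eps^{n/2}$ on $L^2(dx)$. Thus $P$ is compact, $0\le P\le I$, and $\|1_{\T_R^c}P\|\le Ce^{-\gamma R^2/4}$. Since $\|f-Pf\|^2\le\mathcal E(f)$,
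\begin{equation}\label{eq:tail}
\|1_{\T_R^c}f\|\le Ce^{-\gamma R^2/4}\|f\|+\mathcal E(f)^{1/2}.
\end{equation}
Claim~\ref{cl:size} also gives, for $R\ge1$,
\[
\eps^{d/2-n}\iint_{x,x'\in\T_R,\ |x-x'|\le2R\sqrt\eps}(f(x)-f(x'))^2\,dx\,dx'\le C_R\,\mathcal E(f).
\]
Let $\bar f$ be the restriction to $\M$ of a mollification of $f$ at radius $\sqrt\eps$. The gradient of the mollifier has mean zero, so Cauchy--Schwarz and Fubini give
\begin{equation}\label{eq:moll}
\|\bar f\|^2_{H^1(\M)}\le C\big(\|f\|^2+\mathcal E(f)/\eps\big),\qquad
\|1_{\T_R}(f-\bar f\circ\pi)\|^2\le C_R\,\mathcal E(f).
\end{equation}

Let $q_l$ be $(U_0+\eps U_1)\phi_l$ multiplied by a cutoff supported in $\T$ and equal to $1$ near $\M$. These functions are asymptotically orthonormal, and
\begin{equation}\label{eq:quasi}
\|Pq_l-(1-\eps\nu_l/2)q_l\|=O(\eps^2).
\end{equation}
By the min-max principle, $\limsup2(1-\lambda_i)/\eps\le\nu_i$.

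By~\eqref{eq:moll} and Rellich's theorem, any sequence $\eps\to0$ now has a subsequence along which $\bar\psi_h\to f_h$ in $L^2(\M)$ and $2(1-\lambda_h)/\eps\to\nu_h'$ for all $h\le i$. By~\eqref{eq:tail}, \eqref{eq:moll} and Claim~\ref{cl:size}, the $f_h$ are orthonormal and $\langle\psi_h,q_l\rangle\to\langle f_h,\phi_l\rangle$. Pairing~\eqref{eq:quasi} with $\psi_h$ gives $(\nu_h'-\nu_l)\langle f_h,\phi_l\rangle=0$ for every $l$. So $f_0,\dots,f_i$ are orthonormal eigenfunctions with eigenvalues at most $\nu_i'$, and $\nu_i'\ge\nu_i$.
\end{proof}

From here on, a formal series used as a function is truncated at a sufficiently high order.

\begin{claim}\label{cl:exp}
There is a series $F=\Phi+\eps F_1+\cdots$ of smooth maps $\M\to\R^K$ with the following property. For every $N$ there are affine maps $A_\eps$, at distance $o(1)$ from the orthogonal group, such that for every $R$
\[
\|A_\eps\Psi-UF\|_{C^1(\T_R)}=O(\eps^N),\qquad \|A_\eps\Psi-\Phi\circ\pi\|_{L^2(p)}=O(\eps).
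\]
\end{claim}
\begin{proof}
We solve $Q\mathbf F=\mathsf M\mathbf F$ for $\mathbf F=(1,F)$ and a matrix series
\[
\mathsf M=I-\tfrac\eps2\diag(\nu_0,\dots,\nu_K)+O(\eps^2).
\]
Row $0$ is solved by $Q1=1$. In row $l\ge1$, the equation at order $\eps^{i+1}$ is
\[
\tfrac12(\Delta+\nu_l)(F_i)_l=(\mathsf M_{i+1}\mathbf F_0)_l+\text{terms already determined}.
\]
Choose $\mathsf M_{i+1}$ so that the right side is orthogonal to $\phi_0,\dots,\phi_K$. The equation then has a smooth solution, because $\nu_K<\nu_{K+1}$.

Let $\mathbf q=(1,UF)$, with $UF$ cut off as before. Given $N'$, we can truncate so that $P\mathbf q-\mathsf M\mathbf q=O(\eps^{N'})$, both in $L^2(\omega)$ and in $C^1$ near $\M$. Write
\[
\mathbf q=\mathsf A\boldsymbol\psi+\mathbf e,\qquad \boldsymbol\psi=(\psi_0,\dots,\psi_K),
\]
where the components of $\mathbf e$ are orthogonal to those of $\boldsymbol\psi$. Then $P\mathbf e-\mathsf M\mathbf e$ and $\mathsf A\diag(\lambda)-\mathsf{MA}$ are $O(\eps^{N'})$. By Claim~\ref{cl:eig}, $\langle\mathsf M\mathbf e-P\mathbf e,\mathbf e\rangle\ge C^{-1}\eps\|\mathbf e\|^2$. Hence $\|\mathbf e\|=O(\eps^{N'-1})$.

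The Gram matrix of $\mathbf q$ tends to $I$, so $\mathsf{AA}^T\to I$. Row $0$ of $\mathsf A$ is $(1,0,\dots,0)$. We may therefore define $A_\eps$ by $\mathsf A\boldsymbol\psi=(1,A_\eps\Psi)$. The second estimate follows from $p\le C\omega$.

For the first estimate, Cauchy--Schwarz and Claim~\ref{cl:size} give $\|Pf\|_{C^1(\T_R)}\le C_R\eps^{-C}\|f\|$, with an exponent depending only on $n$. Apply this to $\mathbf e$ and to $\psi_l=P\psi_l/\lambda_l$ in the identity
\[
\mathsf M\mathbf e=P\mathbf e+(\mathsf M\mathbf q-P\mathbf q)+(\mathsf A\diag(\lambda)-\mathsf{MA})\boldsymbol\psi,
\]
and take $N'$ large.
\end{proof}

\subsection{Decoder}
Composition with $A_\eps^{\pm1}$ changes Lipschitz constants by a factor $1+o(1)$, which does not affect the hypotheses on $\Lambda$ or the value of $\ell$. In proving Claims~\ref{cl:low} and~\ref{cl:up} we may thus replace $\Psi$ by $A_\eps\Psi$, with $N=j+1$. We do so throughout this subsection.

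The points where $\iota$ and $\Phi$ are both $j$-free form an open set of full measure, on which $W$ is continuous. A \emph{patch} is a small closed coordinate ball in this set.

\begin{claim}\label{cl:nf}
Fix $R$. Over a small enough patch there are coordinates $(\tau,u,z)$ for $x$, where $u=(u_\alpha)_{2\le|\alpha|\le j}$ and $z\in\R^{n-n_j}$, and smooth matrix functions $B,B',H$ of $\tau$, as follows. The matrix $B$ is an isomorphism onto $O^j\ominus O^1$, and $B'$ is an isometry onto $(O^j)^\perp$. Put $J=J_{\iota(\tau)}B'$ and $u^\eps=(\eps^{|\alpha|-1}u_\alpha)$. On
\[
\Omega=\{\tau\text{ in the patch},\ |Bu|\le Rs,\ |z|\le Rs\}
\]
the following hold.
\begin{enumerate}
\item[(a)] $\pi(x)=\iota(\tau)+O(\eps)$ and $v=Bu+B'z+O(\eps)$.
\item[(b)] The density of $(\tau,u/s,z/s)$ under $p$ converges uniformly to that of a law in which $\tau\sim\mu$ and, given $\tau$, the vectors $Bu/s$ and $z/s$ are independent standard Gaussians.
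\item[(c)] $\Psi(x)=\Xi(\tau,u,z)+O(\eps^{j+1})$, where
\[
\Xi(\tau,u,z)=G(\tau,u^\eps)+\eps^j(Hu+Jz).
\]
The map $G$ is smooth in its arguments and in $\eps$. At $\eps=0$ its differential $G'_\tau$ at $(\tau,0)$ is injective with range $\widetilde O^j$.
\item[(d)] If $K=n_j$, then $\Psi(x)=G(\tau,u^\eps)$ exactly.
\end{enumerate}
\end{claim}
\begin{proof}
Take $\tau$ and $u_\alpha=C_\alpha$ from Claim~\ref{cl:U}. Let $z$ be the coordinates of $(I-\Pi_{\pi(x)})v$ in a smooth orthonormal frame $B'$. Consider the differential of $(\tau,u,z)$ at a point of $\M$, with $\eps=0$. A vector $e$ in its kernel is normal to $\M$, because $\partial_e\tau=0$. Claim~\ref{cl:der} shows successively that $e\perp O^2,\dots,e\perp O^j$, and then $\partial_ez=0$ gives $e=0$. So these are local coordinates, uniformly for small $\eps$.

By Claim~\ref{cl:der}, $d\tau$ and $du$ vanish on $(O^j)^\perp$, while $d\tau$ and $dz$ vanish on $O^j\ominus O^1$. Taylor's formula gives (a), since $s^2=O(\eps)$. The expansion of $p$ in the proof of Claim~\ref{cl:size} gives (b). Both statements are unaffected if $(\tau,u)$ is changed by $O(\eps)$ in $C^1$.

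Define
\[
G(\tau,\beta)=\sum_{i=0}^j\frac1{i!}\Big[\Big(\sum_{2\le|\alpha|\le j}\beta_\alpha\partial^\alpha\Big)^iF\Big](\tau).
\]
The columns of $G'_\tau$ are the vectors $\partial^\alpha\Phi$ with $1\le|\alpha|\le j$. By~\eqref{eq:cum} and Claim~\ref{cl:exp},
\[
\Psi=G(\tau,u^\eps)+\eps^j\Upsilon+O(\eps^{j+1}),\qquad \Upsilon=\sum_{|\alpha|=j+1}C_\alpha\,\partial^\alpha\Phi(\tau),
\]
in $C^1$ on the part of any $\T_{R'}$ over a neighborhood of the patch. Write $\widetilde\Pi\Upsilon=\sum_{1\le|\alpha|\le j}\delta_\alpha\partial^\alpha\Phi$. For $|\alpha|\le j$, replace the coordinate $C_\alpha$ by $C_\alpha+\eps^{j+1-|\alpha|}\delta_\alpha$. This changes $(\tau,u)$ by $O(\eps)$ and absorbs $\eps^j\widetilde\Pi\Upsilon$ into $G$, up to $O(\eps^{j+1})$.

The remaining function $(I-\widetilde\Pi)\Upsilon$ vanishes on $\M$. By Claim~\ref{cl:der} with $i=j+1$, its derivative there in a direction $e\perp O^j$ is $J_ye$ at $\eps=0$. It therefore equals $Hu+Jz+O(\eps)$ on $\Omega$, which is (c).

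If $K=n_j$, then $\widetilde\Pi=I$ and $G$ is a local diffeomorphism, uniformly in $\eps$. Redefine $(\tau,u^\eps)=G^{-1}\circ\Psi$ on $\T_{R'}$, with $R'$ large. This changes $(\tau,u)$ by $O(\eps^2)$ in $C^1$. The change is still $O(\eps)$ in $C^1$ after it is cut off between $\T_{R'}$ and $\T_{2R'}$. This proves (d).
\end{proof}

Put $\Loss_*=\E\tr[(I-W_Y)^2]$.

\begin{claim}\label{cl:low}
$\liminf s^{-2}\inf_{\G_\Lambda}\Loss\ge\Loss_*$.
\end{claim}
\begin{proof}
Let $g\in\G_\Lambda$. Work in one set $\Omega$, fix $(\tau,u)$, and write $z=s\zeta$ and
\[
h(\zeta)=s^{-1}B'^T\big(g(\Xi(\tau,u,s\zeta))-\iota(\tau)\big).
\]
In case (i) we have $\Lambda\eps^{j+1}=o(s)$. Hence (a) and (c) give, uniformly in $g$,
\[
s^{-1}|x-g(\Psi(x))|\ge|\zeta-h(\zeta)|-o(1),\qquad
|h(\zeta)-h(\zeta')|\le\Lambda\eps^j|J(\zeta-\zeta')| .
\]
Use an orthonormal eigenbasis of $|J|$, with eigenvalues $\varsigma_i$. If $\zeta$ and $\zeta'$ differ only in coordinate $i$, then the values of $\zeta_i-h_i(\zeta)$ at these two points differ by at least $(1-\Lambda\eps^j\varsigma_i)_+|\zeta_i-\zeta_i'|$. A variance is half the mean squared difference of two independent copies. Conditioning on the other coordinates and on $|\zeta|\le R$, we obtain for standard Gaussian $\zeta$
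\[
\E\big[(\zeta_i-h_i(\zeta))^2;\,|\zeta|\le R\big]\ge(1-\Lambda\eps^j\varsigma_i)_+^2\;\E\big[\zeta_i^2;\,|\zeta|\le R\big].
\]
In case (ii), statement (d) removes the need for a Lipschitz bound. The function $h$ is constant, and the same inequality holds with factor $1$.

Sum over $i$, integrate over $(\tau,u)$ using (b), and sum over finitely many disjoint patches. Their sets $\Omega$ are disjoint for small $\eps$. Let $\eps\to0$, then let $R\to\infty$, and finally let the patches exhaust $\M$ in measure.
\end{proof}

\begin{claim}\label{cl:up}
There are $g_*\in\G_\Lambda$ such that $g_*\circ\Psi$ satisfies~\eqref{eq:main}.
\end{claim}
\begin{proof}
Case (ii) reduces to case (i) with $\ell=0$ on replacing $\Lambda$ by $\min\{\Lambda,\eps^{1/2-j}\}$. By dominated convergence,
\[
\pi(X)+W_{\pi(X)}v(X)=Y+sW_Y\xi+o(s)\quad\text{in }L^2 .
\]
Let $g_0$ be a fixed Lipschitz extension of $\Phi^{-1}$. By Claim~\ref{cl:exp}, $g_0(\Psi(X))=\pi(X)+O(\eps)$ in $L^2$. It remains to produce the term $Wv$.

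Fix $R$ and $\eta\in(0,1)$. Choose finitely many disjoint small patches that cover $\M$ up to $\mu$-measure $\eta$. On each set $\Xi(\Omega)$ put
\[
g_1(\Xi(\tau,u,z))=Bu+(1-\eta)B'\min\{I,\ell|J|\}z .
\]
We check that this is well defined and Lipschitz. Let $\delta$ denote the difference between the values at two points of $\Omega$, and let $\mathbf t=(\tau,u^\eps)$. Since $|\delta u|\le\eps^{1-j}|\delta\mathbf t|$,
\[
\big|\delta\Xi-G'_\tau\,\delta\mathbf t-\eps^jJ\,\delta z\big|\le\big(C\operatorname{diam}(\text{patch})+o(1)\big)|\delta\mathbf t|,
\]
where $G'_\tau$ and $J$ are evaluated at the first point. The ranges of $G'_\tau$ and $J$ are orthogonal, and $G'_\tau$ is injective. The constants are locally uniform, so the patches can be chosen small enough that
\[
|\delta\mathbf t|\le C|\delta\Xi|,\qquad (1-\eta/4)\,\eps^j|J\,\delta z|\le|\delta\Xi| .
\]
The matrix $\min\{I,\ell|J|\}$ is Lipschitz in $\tau$. Indeed, it is a block of a Lipschitz function of the symmetric matrix $\left(\begin{smallmatrix}0&J^T\\J&0\end{smallmatrix}\right)$, and such functions are Lipschitz in the Frobenius norm. Therefore
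\[
|\delta g_1|\le C\eps^{1-j}|\delta\mathbf t|+(1-\eta)\ell|J\,\delta z|\le\big(1-\eta/2+o(1)\big)\Lambda\,|\delta\Xi| .
\]
The sets $\Xi(\Omega)$ of different patches stay a positive distance apart, and $|g_1|\le2Rs$. So the same bound holds on their union. Extend $g_1$ by Kirszbraun's theorem, and project its values onto the ball of radius $2Rs$. Since $\Lambda\to\infty$, the map $g_0+g_1$ is $\Lambda$-Lipschitz for small $\eps$.

On the sets $\Omega$, Claim~\ref{cl:nf} gives $|g_1(\Psi(x))-Wv|\le\eta Rs+o(s)$. Elsewhere this error is at most $s(2R+|\xi|)$, on an event whose probability is at most $\eta+\mathbb P(|\xi|>R)+o(1)$. Taking $R$ large and then $\eta$ small makes the $L^2$ error an arbitrarily small multiple of $s$. Finally, project $g_0+g_1$ onto $\mathcal B$. This adds $o(s)$ to the error, because $\M$ lies in the interior of $\mathcal B$. A diagonal choice of $R$ and $\eta$ gives $g_*$.
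\end{proof}

\subsection{Autoencoder}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claim~\ref{cl:up}, $\Loss(g_*)=s^2\Loss_*+o(s^2)$. Together with Claim~\ref{cl:low}, this determines the optimal loss. Let $g$ be trained. Since $\G_\Lambda$ is convex, the parallelogram identity and Claim~\ref{cl:low} give
\[
\tfrac14\E|g(\Psi(X))-g_*(\Psi(X))|^2=\tfrac12\Loss(g)+\tfrac12\Loss(g_*)-\Loss\big(\tfrac{g+g_*}2\big)=o(s^2).
\]
Hence $g\circ\Psi$ also satisfies~\eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}
Hats denote the empirical versions of the quantities in~\eqref{eq:P}. Call a quantity \emph{negligible} if, with probability tending to one, it is $O(\eps^{-C}m^{-\gamma})$ for some $C,\gamma>0$ independent of $A'$. For large $A'$, such a quantity is smaller than any prescribed power of $\eps$.

\emph{Normalizations.} Since $b/(1+c)<1/(1+b)$, we can choose $b'>b$ with
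\[
\beta=\frac{b'}{1+b}+\frac{b'}{1+c}<1.
\]
Let $\mathcal S=\{V\le b'\eps\log m\}$. As $|v|\le s|\xi|$, all samples lie in $\mathcal S$ with probability tending to one. By Claim~\ref{cl:size}, for $x,x'\in\mathcal S$,
\begin{equation}\label{eq:count}
mD(x')Z(x)\ge\eps^{d/2}m^{1-\beta-o(1)} .
\end{equation}
The same claim shows that $Z\le C$, and that $Z(x)^{-1}\int_{\mathcal S^c}w$ and $\int_{\mathcal S^c}w/Z$ are negligible.

Apply the multiplicative Chernoff bound to $\frac1m\sum k(x,x_i)$ and to $\frac1m\sum k(x,x_i)1_{\mathcal S}(x_i)/D(x_i)$. By~\eqref{eq:count}, their relative errors are negligible, with failure probability $O(\exp(-m^\gamma))$. A net of polynomial size in $m$ makes this uniform in $x\in\mathcal S$. Thus $\widehat D/D-1$ and $\widehat Z/Z-1$ are uniformly negligible on $\mathcal S$. In the same way, $\frac1m\sum\widehat Z(x_i)/\widehat D(x_i)$ approximates the normalizing constant $z_0=\int wZ$ with negligible relative error.

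\emph{Eigenfunctions.} Following~\cite{RBD}, we work in the reproducing kernel Hilbert space of $k$. With $k_x=k(\cdot,x)$, put
\[
\Sigma=\int\frac{k_x\otimes k_x}{D(x)Z(x)}\,p(x)\,dx,\qquad
\widehat\Sigma=\frac1m\sum_i\frac{k_{x_i}\otimes k_{x_i}}{\widehat D(x_i)\widehat Z(x_i)}.
\]
The nonzero eigenvalues of $\Sigma$ are the $\lambda_i$, with orthonormal eigenfunctions $h_i=\sqrt{\lambda_i/z_0}\,Z\psi_i$. The analogous statement holds for $\widehat\Sigma$.

Replacing $\widehat D\widehat Z$ by $DZ$ and restricting to $\mathcal S$ change these operators negligibly. The remaining sampling error has expected squared Hilbert--Schmidt norm at most $\sup_{\mathcal S}(mDZ)^{-1}\int w/Z$. So $\widehat\Sigma-\Sigma$ is negligible. By Claim~\ref{cl:eig}, the gaps $\lambda_0-\lambda_1$ and $\lambda_K-\lambda_{K+1}$ are at least $\eps/C$. The Davis--Kahan theorem shows that $(\widehat h_1,\dots,\widehat h_K)$ differs negligibly from an orthogonal image of $(h_1,\dots,h_K)$. This holds in the Hilbert norm, and hence uniformly on $\R^n$.

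On $\mathcal S'=\{V\le4b\eps\log(1/\eps)\}\subset\mathcal S$ we have $Z\ge\eps^C$. There $\Psi$ is $\eps^{-C}$-Lipschitz, and $\widehat\Psi-\widehat A\Psi$ is uniformly negligible for a matrix $\widehat A$ with singular values $1+O(\eps)$.

\emph{Training.} We have $\E[1+|X|^2;X\notin\mathcal S']=O(\eps^3)$, and decoders are bounded. Points outside $\mathcal S'$ therefore contribute $o(s^2)$ to all the losses, in probability. On $\mathcal S'$, the functions $|g(\widehat A\Psi(x))-x|^2$ with $g\in\G_\Lambda$ are bounded and $\eps^{-C-A}$-Lipschitz. They extend to $\R^n$ with the same bounds. The bounded-Lipschitz distance between $p$ and its empirical measure is negligible, as is seen by counting samples in cubes of side $m^{-1/(n+2)}$.

For large $A'$, the training loss of $g$ is thus $\Loss(g\circ\widehat A)+o(s^2)$, uniformly over $\G_\Lambda$. Take $g_*$ from Claim~\ref{cl:up} with the bound $(1-C\eps)\Lambda$, and compare $\widehat g$ with $g_*\circ\widehat A^{-1}$. This gives $\Loss(\widehat g\circ\widehat A)\le s^2\Loss_*+o(s^2)$. So $\widehat g\circ\widehat A$ is trained in $\G_{(1+C\eps)\Lambda}$, and Theorem~\ref{thm:main} applies to it. Finally, $\widehat g\circ\widehat\Psi-\widehat g\circ\widehat A\Psi=o(s)$ in $L^2(p)$. \qed

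\end{document}
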